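# A Stage and Order Barrier for Gradients of Stiff Neural Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a stiff neural differential equation through its solver requires the numerical solution to remain sensitive to fast decay rates. Fronk and Petzold showed that the stability function of every A-stable scheme satisfies $|R'(z)|=O(|z|^{-1})$ on the negative axis, and that each fixed rational scheme eventually does worse. We determine how closely a scheme with $s$ stages and order $p$ can approach this limit across a band of stiff rates with ratio $\kappa$. The largest possible minimum of $|zR'(z)|$ on such a band is
$$\Big(\frac1d+\frac1{\log\kappa}\Big)\kappa^{-1/d},\qquad d=2s-p\ge1,$$
up to constants depending only on $p$, and explicitly given L-stable schemes attain it. We also find the exact asymptotic constant, a value of an elliptic function, when $s,\kappa\to\infty$ with $\log\kappa=o(s^2)$. The upper bounds rest on a mean value inequality for rational functions, which we obtain by solving a periodic extremal problem exactly.

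> A stable solver has difficulty telling one fast process from another, and this weakens the gradients used to fit a model to data. We ask how much of this loss can be recovered by designing the solver differently. The answer is governed by the number of coefficients in its stability function that remain free once the order conditions are met. With a Radau method, the weakest gradient is inversely proportional to the range of rates being searched. One more stage at the same order replaces that range by its cube root, and no scheme of that size and order does better. Over a wide range, one stage per decade recovers more than 99% of what any number of stages could achieve.

## Introduction

Neural ordinary differential equations [1] are commonly trained by differentiating a numerical solution with respect to the parameters of the vector field. Stiffness makes this difficult [2], and Fronk and Petzold [3] located one source of the difficulty in the stability function $R$. They proved that A-stability forces $|R'(z)|\le 1/|\operatorname{Re}z|$ in the left half-plane, and that $R'(z)=O(|z|^{-2})$ for each rational A-stable scheme. More recently, Chuharski et al. [4] worked with the logarithm of the decay rate, for which the relevant factor is $zR'(z)$. They avoided its decay by replacing differentiation through the solver with derivative matching and collocation.

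These results leave open how much a better solver can achieve. The functions $1/(1-\beta z)$, proposed in Ref. 3 as examples of the rate $|z|^{-1}$, in fact have derivatives of order $|z|^{-2}$. On the other hand, the constant in the $O(|z|^{-2})$ estimate depends on the scheme, and a training problem involves only a finite range of rates. That estimate therefore does not limit a scheme designed for the range in question.

Several classical subjects bear on this design problem. Hairer [5] parameterized the A-stable approximations to the exponential of given degree and order, and we use the continued fraction form of that theory [6, Sec. IV.5]. Nearly geometric poles and degrees proportional to $\log\kappa$ are familiar from Zolotarev's problems [7], which concern the values of a rational function. Keeping a derivative large is closer to a polarization problem, in which one maximizes the minimum of a sum of translates of a kernel. Equal spacing is known to be optimal for equal weights and convex decreasing kernels on the circle [8, 9], for sufficiently many equally weighted Gaussians [10], and for signed weights with certain trigonometric polynomial kernels [11]. Our kernel is $\operatorname{sech}^2$, and a general stability function brings in complex weights, complex centers and multiple poles, so these theorems do not apply.

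In this work, we determine the best sensitivity across a band, up to constants depending only on the order $p$, for every stage count $s>p/2$ and every stiffness ratio $\kappa\ge e$. We first solve the periodic version of the problem exactly. The main observation is that the Lagrange multipliers of an optimizer define a second optimizer. The two satisfy residue conditions of the type studied by Burchnall and Chaundy [12], and these lead to the equilibrium equations of Airault, McKean and Moser [13]. We then show that each order condition costs exactly half a stage in the decay exponent, and we construct schemes that match the resulting bounds.

## Background

For the test equation $\dot y=\lambda y$, a one-step scheme gives $y_1=R(z)y_0$ with $z=h\lambda$. We write
$$x=-z,\qquad r(x)=R(-x),\qquad D=x\frac{d}{dx}.$$
For $\lambda<0$, the sensitivity of $y_1/y_0$ to $\log|\lambda|$ is $Dr(x)=zR'(z)$.

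The degree of a rational function is its number of poles on the Riemann sphere, counted with multiplicity. Let $\mathcal A_{s,p}$ be the set of real rational functions $R$ of degree at most $s$ such that
$$|R(z)|\le1\quad(\operatorname{Re}z\le0),\qquad R(z)=e^z+O(z^{p+1})\quad(z\to0).$$
Such a function is L-stable if also $R(\infty)=0$. Every A-stable Runge–Kutta or Rosenbrock method with $s$ stages and order $p$ has its stability function in $\mathcal A_{s,p}$. Conversely, for $p\ge1$, each member of $\mathcal A_{s,p}$ is the stability function of a B-stable Runge–Kutta method of classical order at least $p$ with at most $s$ stages [14; 6, Sec. IV.13]. We use this converse only to interpret our examples as integrators.

The quantity we study is
$$\Gamma_{s,p}(\kappa)=\sup_{R\in\mathcal A_{s,p}}\ \sup_{a\ge1}\ \min_{a\le x\le\kappa a}|Dr(x)|.$$
The choice of $a$ corresponds to the choice of step size, and $a\ge1$ keeps the band in the stiff regime.

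This quantity has a direct meaning for training. Suppose that $\min|Dr|=\gamma>0$ on the band, and consider gradient flow in $t=\log x$ for the loss $\frac12(r(e^t)-r(e^{t_*}))^2$, with the starting point and the target in the band. By the mean value theorem, $|t-t_*|$ decays exponentially with rate at least $\gamma^2$. For the worst target, the asymptotic rate is exactly $\gamma^2$.

Our bounds involve the functions
$$K(t)=\frac{1}{4\cosh^2(t/2)},\qquad \vartheta(\ell)=\sum_{j\in\mathbb Z}K\big((j+\tfrac12)\ell\big),\qquad \Phi(\ell)=\ell\,\vartheta(\ell).$$
Here $K$ is the derivative of $\sigma(t)=e^t/(1+e^t)$. Since $e^{-|t|}/4\le K(t)\le e^{-|t|}$,
$$\frac1{4\sinh(\ell/2)}\le\vartheta(\ell)\le\frac1{\sinh(\ell/2)}.\tag{1}$$
Poisson summation gives
$$\sum_{j\in\mathbb Z}K(t+j\ell)=\frac1\ell\Big(1+2\sum_{j\ge1}\frac{2\pi^2j/\ell}{\sinh(2\pi^2j/\ell)}\cos\frac{2\pi jt}{\ell}\Big).\tag{2}$$
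The left side is an even elliptic function with periods $\ell$ and $2\pi i$ and one double pole, at $i\pi$. Its derivative therefore vanishes only at $0$, $\ell/2$ and $\ell/2+i\pi$, modulo the periods. By (2), the maximum on the real line is at $0$, so the minimum is $\vartheta(\ell)$. In particular $\Phi(\ell)<1$. We also have $\Phi(\ell)\to1$ as $\ell\to0$ and $\Phi(\ell)\sim2\ell e^{-\ell/2}$ as $\ell\to\infty$.

## A Mean Value Inequality for Rational Functions

The ordinary mean value theorem bounds the minimum of $|DS|$ on $[a,b]$ by $|S(b)-S(a)|/\log(b/a)$. We now show that a bound on the degree of $S$ improves this by the factor $\Phi$. No stability assumption is needed.

### Theorem 1 (Mean Value Inequality)

Let $0<a<b$ and $T=\log(b/a)$. If $S$ is a real rational function of degree at most $n\ge1$ with no poles in $[a,b]$, then
$$\min_{a\le x\le b}|DS(x)|\le\Phi(T/n)\,\frac{|S(b)-S(a)|}{T}.$$

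### Proof

Put $\Lambda=T\mathbb Z+2\pi i\mathbb Z$. Zeros and poles in the variable $t$ are counted modulo $\Lambda$. Let $\mathcal E_n$ consist of the meromorphic functions $f$ on $\mathbb C$ that are real and finite on $\mathbb R$, have at most $n$ poles counted with multiplicity, and satisfy
$$f(t+2\pi i)=f(t),\qquad f(t+T)=f(t)+V(f)$$
for a constant $V(f)$. We will prove that
$$\gamma:=\sup\Big\{\min_{\mathbb R}f':\ f\in\mathcal E_n,\ V(f)=1\Big\}=\frac{\vartheta(T/n)}{n},\tag{3}$$
and then transfer this to the interval.

#### Step 1: Periodization

For a rational function $F$ with no poles on $[0,\infty]$, define
$$\mathcal PF(t)=\sum_{j\ge0}\big[F(e^{t+jT})-F(\infty)\big]+\sum_{j<0}\big[F(e^{t+jT})-F(0)\big].$$
The series converge geometrically away from their poles, and $V(\mathcal PF)=F(\infty)-F(0)$. If $F$ is real and has degree at most $n$, then $\mathcal PF\in\mathcal E_n$.

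Conversely, let $f\in\mathcal E_n$ have $n'$ poles. Regard $f$ as a function of $y=e^t$, and let $F$ be the sum of its principal parts in $1\le|y|<e^T$. Then $F$ is real, has degree $n'$, and has no poles on $[0,\infty]$. The difference $f-\mathcal PF$ is entire with an elliptic derivative, so it is affine. It is also $2\pi i$-periodic, so it is constant.

For $F_v(y)=y/(y+e^v)$, with $-e^v\notin(0,\infty)$, we have
$$(\mathcal PF_v)'(t)=k(t-v),\qquad V(\mathcal PF_v)=1,\qquad k(t):=\sum_{j\in\mathbb Z}K(t+jT).$$
Averaging over $v=0,T/n,\dots,(n-1)T/n$ shows that $\gamma\ge\vartheta(T/n)/n>0$. Also $\gamma\le1/T$, since $1/T$ is the mean of $f'$.

#### Step 2: Existence of a Maximizer

Choose increasing $f_\nu\in\mathcal E_n$ with $f_\nu(0)=0$, $V(f_\nu)=1$ and $\min f_\nu'\to\gamma$. The functions $u_\nu=f_\nu-\mathcal PF_0$ are elliptic, have at most $n+1$ poles, and are uniformly bounded on $\mathbb R$. After passing to a subsequence, the poles of $f_\nu$ converge in $\mathbb C/\Lambda$. Let $P$ consist of their limits and $i\pi$.

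Surround the points of $P$ by small discs with disjoint closures. For large $\nu$, let $M_\nu$ be the larger of $1$ and the maximum of $|u_\nu|$ outside these discs. In each disc, multiply $u_\nu/M_\nu$ by the monic polynomial whose zeros are its poles in that disc. The product is holomorphic, and the maximum principle bounds it independently of $\nu$. By Montel's theorem, a subsequence of $u_\nu/M_\nu$ converges locally uniformly off $P$ to an elliptic function $u$.

If $M_\nu$ were unbounded along this subsequence, then $u$ would vanish on $\mathbb R\setminus P$ and have maximum modulus $1$ outside the discs. This is impossible. Hence a subsequence of $f_\nu$ converges locally uniformly off $P$ to a meromorphic function $f$. The same polynomial multiplication, applied to $f_\nu$, shows that $f$ has at most $n$ poles. None is real, because $f$ is bounded on $[0,T]\setminus P$. Thus $f\in\mathcal E_n$, $V(f)=1$ and $\min f'=\gamma$.

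#### Step 3: The Dual Function

By Step 1, write $f=\mathcal PF+\text{const}$, where $F=N/Q$ is in lowest terms and $\deg N\le\deg Q=n'\le n$. Let the distinct poles of $F$ be $-e^{v_1},\dots,-e^{v_J}$, with multiplicities $n_1,\dots,n_J$. The $v_l$ are distinct modulo $\Lambda$.

The elliptic function $\varphi=f'-\gamma$ has $n'+J$ poles and is nonnegative on $\mathbb R$. Let $t_1<\dots<t_I$ be its zeros in $[0,T)$. Each has even multiplicity, so $2I\le n'+J$.

Let $\mathcal W$ be the space of functions $N_2/Q^2$ with $\deg N_2\le2n'$. If $n'<n$, enlarge $\mathcal W$ by the span of one function $F_{v_0}$, where $v_0$ is real and is not congruent to any of $v_1,\dots,v_J$. Since $N$ and $Q$ are coprime, every $N_2$ can be written as $N_1Q-NQ_1$ with $\deg N_1,\deg Q_1\le n'$. Each real $G\in\mathcal W$ is therefore the derivative at $\varepsilon=0$ of a family
$$F^\varepsilon=\frac{N+\varepsilon N_1}{Q+\varepsilon Q_1}+\varepsilon cF_{v_0}$$
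of real functions of degree at most $n$. The last term is omitted when $n'=n$. For small $\varepsilon$ the poles stay away from $[0,\infty]$, and uniformly on $\mathbb R$,
$$(\mathcal PF^\varepsilon)'-\gamma V(\mathcal PF^\varepsilon)=\varphi+\varepsilon\big[(\mathcal PG)'-\gamma V(\mathcal PG)\big]+O(\varepsilon^2).$$

If the bracket were positive at every $t_j$, the left side would be positive on $\mathbb R$ for small $\varepsilon>0$, contradicting the definition of $\gamma$. The values of the bracket at the $t_j$ thus form a subspace of $\mathbb R^I$ that misses the open positive orthant. By separation, there are $\mu_j\ge0$ with $\sum\mu_j=1$ and
$$\sum_j\mu_j(\mathcal PG)'(t_j)=\gamma V(\mathcal PG).\tag{4}$$
This holds for real $G\in\mathcal W$, and by linearity for complex $G\in\mathcal W$.

Define
$$g(t)=\sum_j\mu_jk(t-t_j),\qquad\psi=g-\gamma.$$
The derivatives of $F_v$ with respect to $v$ at $v_l$, of orders $0,\dots,2n_l-1$, belong to $\mathcal W$. Since $k$ is even, (4) says that $\psi$ vanishes at $v_l$ to order at least $2n_l$. If $n'<n$, it also vanishes at $v_0$. A nonconstant elliptic function has as many zeros as poles, so
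$$2n'+\mathbf 1_{\{n'<n\}}\le2\,\#\{j:\mu_j>0\}\le2I\le n'+J\le2n'.$$
Equality must hold throughout. Hence $n'=I=J=n$, all $\mu_j$ are positive, and:

- $\varphi$ has double zeros at the $t_j$, double poles at the $v_l+i\pi$, and no other zeros or poles.
- $\psi$ has double zeros at the $v_l$, double poles at the $t_j+i\pi$, and no other zeros or poles.

It follows that $\psi(t)\varphi(t+i\pi)$ is a nonzero constant. It also follows that $\psi$ does not change sign on $\mathbb R$. Its mean is $1/T-\gamma$, which equals the mean of $\varphi$ and is positive. Therefore
$$g(t)\ge\gamma\qquad(t\in\mathbb R).\tag{5}$$

#### Step 4: Equal Spacing

Both $\psi$ and $\varphi$ are derivatives of meromorphic functions. Thus $\psi$ has no residues, and neither does $1/\psi$, which is a multiple of $\varphi(t+i\pi)$. If $u$ denotes the displacement from a zero or pole of $\psi$, this means that $\psi=c\,u^{\pm2}(1+O(u^2))$. Consequently
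$$w:=\frac{\psi'}{2\psi}=\pm\frac1u+c_1u+c_2u^2+O(u^3).$$
The elliptic function $H=w'+w^2$ is then regular at the zeros of $\psi$. At each pole of $\psi$ it has the expansion
$$H=\frac2{u^2}-c_1+O(u^2),$$
in which the linear terms have cancelled.

Put
$$q(t)=-k(t+i\pi)=\sum_{j\in\mathbb Z}\frac1{4\sinh^2((t+jT)/2)}.$$
This function is even and has principal part $t^{-2}$ at $0$. The function $H(t+i\pi)-2\sum_jq(t-t_j)$ is elliptic and entire, so it is constant. Comparing linear terms at $t_j$ gives
$$\sum_{l\ne j}q'(t_j-t_l)=0\qquad(1\le j\le n).$$

These are the critical point equations of $\sum_{j<l}q(t_l-t_j)$ on the convex set $t_1<\dots<t_n<t_1+T$. Since $q''>0$ on $(0,T)$, this energy is strictly convex once $t_1$ is fixed. Equally spaced points satisfy the equations, because $q'(T-t)=-q'(t)$. Hence $t_j=t_1+(j-1)T/n$.

Now average (5) over the $n$ midpoints $t_l+T/(2n)$. Each function $k(t-t_j)$ has average $\vartheta(T/n)/n$ over these points. Thus $\gamma\le\vartheta(T/n)/n$, which proves (3).

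#### Step 5: Return to the Interval

We may assume that $\gamma_0=\min_{[a,b]}|DS|>0$ and, after changing sign, that $DS\ge\gamma_0$. Set
$$F(y)=S\Big(\frac{a+by}{1+y}\Big).$$
This function has degree at most $n$, has no poles on $[0,\infty]$, and satisfies
$$\frac{d}{dt}F(e^t)\ge\gamma_0\frac{d}{dt}\log\frac{a+be^t}{1+e^t}=\gamma_0\big(\sigma(t+T)-\sigma(t)\big).$$
When we sum over the translates $t+jT$, the right side telescopes to $\gamma_0$. So $(\mathcal PF)'\ge\gamma_0$ on $\mathbb R$, while $V(\mathcal PF)=S(b)-S(a)$. The theorem follows from (3). $\square$

## Asymptotic Behavior of Schemes of Order $p$

We next separate the part of a stability function that is fixed by the order conditions from the part that remains free. Let $\mathcal S_n$ be the set of real rational functions $S$ of degree at most $n$ with $|S(x)|\le1$ for $\operatorname{Re}x\ge0$. The Schwarz–Pick lemma gives
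$$|DS|\le\tfrac12(1-S^2)\le\min\{\tfrac12,\,1-S\}\qquad(x>0).\tag{6}$$

#### Removing One Stage

For $\beta>0$, define $S=\mathcal M_\beta U$ by
$$\frac1{1-S}=\frac\beta x+\frac1{1+U}.\tag{7}$$
The condition $|S|\le1$ is equivalent to $\operatorname{Re}\frac1{1-S}\ge\frac12$, and likewise for $-U$. So if $U\in\mathcal S_{n-1}$ and $U(0)\ne-1$, then $S\in\mathcal S_n$, $S(0)=1$ and $S'(0)=-1/\beta$.

Every nonconstant $S\in\mathcal S_n$ with $S(0)=1$ arises in this way. Indeed, $\frac1{1-S}-\frac12$ has nonnegative real part in the right half-plane and a pole at $0$. By the Herglotz representation, this pole is simple with residue $\beta>0$, and subtracting $\beta/x$ preserves the nonnegative real part. The subtraction lowers the degree by one.

Rearranging and differentiating (7) gives
$$S+U=\frac\beta x(1-S)(1+U),\qquad DS=-\frac{DU}{(1+\beta(1+U)/x)^2}-\frac\beta x(1-S)^2.\tag{8}$$
For $x>0$, we deduce from (7) and (8) that
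$$1-S\le\frac x\beta,\qquad|DU|\ge|DS|-\frac{4\beta}x,\qquad -DU\ge DS\ \text{ wherever }DS\ge0.\tag{9}$$

#### Imposing the Order Conditions

Let $1\le p\le2s$, $m=\lceil p/2\rceil$ and $n=s-m$. Then $R\in\mathcal A_{s,p}$ if and only if
$$r=\mathcal M_1\mathcal M_3\cdots\mathcal M_{2m-1}S,\qquad S\in\mathcal S_n,\tag{10}$$
where $S(0)\ne-1$ if $p$ is odd and $S(0)=1$ if $p$ is even.

This description is classical [5, 6], and we include a short verification. Lambert's continued fraction for $\coth(x/2)$ supplies functions $E_j$, analytic at $0$, with
$$E_0=e^{-x},\qquad E_j(0)=1,\qquad E_j=\mathcal M_{2j+1}E_{j+1}.$$
If $S_j=\mathcal M_{2j+1}S_{j+1}$ and $S_{j+1}(0)\ne-1$, then
$$\frac{S_j-E_j}{(1-S_j)(1-E_j)}=\frac{E_{j+1}-S_{j+1}}{(1+S_{j+1})(1+E_{j+1})}.$$
So the order of vanishing of $S_j-E_j$ at $0$ exceeds that of $S_{j+1}-E_{j+1}$ by exactly two. This proves that (10) is sufficient.

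For necessity, start with $S_0=r$. Whenever $S_j-E_j=O(x^2)$, we have $S_j(0)=1$ and $S_j'(0)=-1/(2j+1)$, so one stage can be removed with $\beta=2j+1$. This can be done $m$ times, and it leaves $S_m-E_m=O(x^{p+1-2m})$.

### Lemma (Sensitivity in the Stiff Regime)

If $r$ has the form (10), then $r(\infty)=(-1)^mS(\infty)$ and
$$(-1)^mDr=\rho\,DS+\frac\chi x,\tag{11}$$
where $\rho$ and $\chi$ are real rational functions with $0<\rho\le1$ and $|\chi|\le4m^2$ for $x>0$. For $\operatorname{Re}x>0$ and $|x|\ge8m$,
$$\rho=1+O(|x|^{-1}),\qquad\chi=m(1+S^2)+2m^2S+O(|x|^{-1}).\tag{12}$$
The implied constants depend only on $m$.

### Proof

Let $S_0=r,S_1,\dots,S_m=S$ be the intermediate functions in (10), and put $\rho_j=(1+(2j+1)(1+S_{j+1})/x)^{-2}$. Iterating the second identity in (8) gives (11) with
$$\rho=\prod_{j=0}^{m-1}\rho_j,\qquad\chi=\sum_{j=0}^{m-1}(-1)^{m-1-j}(2j+1)(1-S_j)^2\prod_{l<j}\rho_l.$$
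The bounds for $x>0$ follow from $|S_j|\le1$ and $\sum_{j<m}(2j+1)=m^2$.

In the stated complex region, $\rho_j=1+O(|x|^{-1})$. The first identity in (8) gives $S_j=(-1)^{m-j}S+O(|x|^{-1})$, and in particular the value of $r(\infty)$. Substituting into $\chi$ and using $\sum_{j<m}(-1)^{m-1-j}(2j+1)=m$ proves (12). $\square$

## Optimal Sensitivity Across a Band of Stiffness

We can now state the barrier together with the examples that attain it.

### Theorem 2 (Stage and Order Barrier for A-stable Schemes)

Let $p\ge1$, $d=2s-p\ge1$ and $L=\log\kappa\ge1$.

1. For all such $s,p,\kappa$,
$$\Gamma_{s,p}(\kappa)\le\frac2L\,\Phi(L/s).$$

2. If $p$ is fixed and $s,L\to\infty$ with $L=o(s^2)$, then
$$\Gamma_{s,p}(\kappa)=(1+o(1))\,\frac2L\,\Phi(L/s).$$
This value is attained asymptotically by schemes with $R'>0$ on the band, which is the sign of the exact sensitivity.

3. There are constants $c_p,C_p>0$, depending only on $p$, such that for all such $s$ and $\kappa$,
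$$\frac{c_p}{d\sinh(L/d)}\le\Gamma_{s,p}(\kappa)\le\frac{C_p}{d\sinh(L/d)}.$$

4. For each $\alpha\in[0,\pi/2)$ there is $c_{p,\alpha}>0$ with the following property. For all such $s$ and $\kappa$, some L-stable $R\in\mathcal A_{s,p}$ and some $a\ge1$ satisfy
$$|zR'(z)|\ge\frac{c_{p,\alpha}}{d\sinh(L/d)}\qquad\text{whenever }a\le|z|\le\kappa a,\ \ |\arg(-z)|\le\alpha.$$

The quantity $1/(d\sinh(L/d))$ lies within absolute constant factors of $(1/d+1/L)\kappa^{-1/d}$.

### Proof

Part 1 follows from Theorem 1, since $|r(\kappa a)-r(a)|\le2$. The lower bound in part 3 follows from part 4. We prove the remaining statements in turn.

#### The Upper Bound in Part 3

Suppose that $|Dr|\ge\gamma>0$ on $[a,b]$, where $a\ge1$ and $b=\kappa a$. By (6), $\gamma\le1/2$. Write $r$ in the form (10), and set
$$A=\frac{8m^2}\gamma,\qquad\omega(u)=u\operatorname{arsinh}\frac8{u\gamma}\quad(u>0),\qquad\omega(0)=0.$$
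For $U\in\mathcal S_\nu$ and $c>0$, we have the implication
$$|DU(x)|\ge\gamma/2\ \text{ whenever }c\le x\le b\quad\Longrightarrow\quad\log b\le\log c+\omega(2\nu).\tag{13}$$
This is trivial if $b\le c$. Otherwise $\nu\ge1$, and Theorem 1 with (1) gives $\gamma/2\le2/\big(\nu\sinh\frac{\log(b/c)}{2\nu}\big)$, which is the stated conclusion.

By (11), $|DS|\ge\gamma-4m^2/x$ on $[a,b]$. Hence
$$\log b\le\log\max\{a,A\}+\omega(2n).\tag{14}$$
We claim that for some $j\in\{0,1,2\}$ with $j\le d$, and some $C\ge1$ depending only on $p$,
$$L\le\omega(d-j)+j\log(C/\gamma).\tag{15}$$

**Case 1: $p$ is odd.** Here $d=2n+1$. Since $a\ge1$, (14) gives (15) with $j=1$.

**Case 2: $p$ is even and $a\ge A$.** Here $d=2n$, and (14) gives (15) with $j=0$.

**Case 3: $p$ is even and $a<A$.** We prove (15) with $j=2$. By (12), there is $x_0\ge8m$, depending only on $m$, such that $\chi(x)\ge1/2$ whenever $x\ge x_0$ and $S(x)\ge0$. If $b\le\max\{A,x_0\}$, the claim is immediate. Otherwise $|DS(b)|\ge\gamma/2$, so $S$ is nonconstant. Since $S(0)=1$, we can write $S=\mathcal M_\beta U$ with $U\in\mathcal S_{n-1}$. The function $(-1)^mDr$ has constant sign on $[a,b]$.

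Suppose first that this sign is positive. Then (11) gives $DS\ge\gamma/2$ on $[A,b]$, and (9) gives $|DU|\ge\gamma/2$ there. By (13), $L\le\log A+\omega(d-2)$.

Suppose now that the sign is negative, and put $\xi=\max\{a,x_0\}\in[a,b]$. If $S(\xi)<0$, then (9) gives $\beta<\xi$. If $S(\xi)\ge0$, then (11) forces $\rho\,DS\le-1/(2\xi)$ at $\xi$, and (6) and (9) give
$$\frac1{2\xi}\le|DS(\xi)|\le1-S(\xi)\le\frac\xi\beta.$$
In both situations $\beta\le2\xi^2$. By (9), therefore,
$$|DU(x)|\ge\gamma-\frac{4m^2+8\xi^2}{x}\qquad(a\le x\le b).$$
Apply (13) with $c=(8m^2+16\xi^2)/\gamma\ge a$. Since $\xi\le x_0a$ and $1\le a<A$, we have $c/a\le(C/\gamma)^2$. This proves (15).

Finally, use $\log u\le\operatorname{arsinh}u$ and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$. Jensen's inequality, with weights $(d-j)/d$ and $j/d$, turns (15) into
$$L\le d\operatorname{arsinh}\frac{8+2C}{d\gamma}.$$
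This is the required upper bound on $\gamma$.

#### The Construction for Part 4

Write $x=ae^{t+i\eta}$ with $0\le t\le L$ and $|\eta|\le\alpha$. In this part, constants depend only on $p$ and $\alpha$. Our building blocks are the rescaled backward Euler functions
$$B_\tau(x)=\frac1{1+x/(ae^\tau)}\in\mathcal S_1,\qquad DB_\tau(x)=-K(t-\tau+i\eta).$$
From $|1+\cosh(u+i\eta)|=\cosh u+\cos\eta$ we obtain, for real $u$,
$$\operatorname{Re}K(u+i\eta)=\frac{1+\cosh u\cos\eta}{2(\cosh u+\cos\eta)^2}\ge K(u)\cos\alpha,\qquad|K(u+i\eta)|\le2K(u).$$
By (12), once $a$ exceeds a suitable constant,
$$\operatorname{Re}(-\rho\,DB_\tau)\ge\tfrac12K(t-\tau)\cos\alpha.\tag{16}$$

Put $\ell=2L/d$. If the intervals of length $\ell$ centered at points $\tau_j$ cover $[0,L]$, then
$$\sum_jK(t-\tau_j)\ge\frac{c_0}{\sinh(\ell/2)}\qquad(0\le t\le L),\tag{17}$$
with an absolute constant $c_0>0$. For $\ell\ge1$, the nearest center already contributes at least $e^{-\ell/2}/4$. For $\ell<1$, a unit subinterval of $[0,L]$ containing $t$ meets at least $1/\ell$ of the covering intervals. Each of their centers contributes at least $K(3/2)$.

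**Odd order.** Here $d=2n+1$. Let $\delta=\cos\alpha/(6m)$, and use in (10) the function
$$S=-\frac\delta d\sum_{j=1}^nB_{j\ell}.\tag{18}$$
Then $|S|\le\delta<1$ in the right half-plane, and $|mS^2+2m^2S|\le\frac m2\cos\alpha$. Fix $a$ to be a sufficiently large constant. By (12),
$$\operatorname{Re}\frac\chi x\ge\frac{\cos\alpha}{4|x|}\ge\frac{\cos\alpha}{4a}K(t).$$
The part fixed by the order conditions thus supplies an additional center at $\tau=0$. The intervals centered at $0,\ell,\dots,n\ell$ cover $[0,L]$, so (11), (16) and (17) give
$$\operatorname{Re}\big((-1)^mDr\big)\ge\frac cd\sum_{j=0}^nK(t-j\ell)\ge\frac{c\,c_0}{d\sinh(L/d)}.$$

**Even order.** Here $d=2n$. Use
$$S=\frac1n\sum_{j=1}^nB_{(j-1/2)\ell},$$
which lies in $\mathcal S_n$ and satisfies $S(0)=1$. By (16) and (17),
$$|\rho\,DS|\ge\gamma_1:=\frac{c_0\cos\alpha}{d\sinh(L/d)}.$$
Choose $a=C/\gamma_1$, with $C$ large enough that (16) holds and $|\chi/x|\le\gamma_1/2$. Then $|Dr|\ge\gamma_1/2$.

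In both constructions $R\in\mathcal A_{s,p}$ by (10), and $R$ is L-stable because $S(\infty)=0$.

#### The Construction for Part 2

Now fix an even integer $m>p/2$. For large $s$ and $L$, put
$$n=s-m,\qquad M=\sqrt{\min\{s,L\}},\qquad\ell'=\frac{L+2M}n,\qquad\tau_j=-M+(j-\tfrac12)\ell'.$$
Use in (10) the function
$$S=\frac1n\sum_{j=1}^n(2B_{\tau_j}-1).\tag{19}$$
This is an average of rescaled trapezoid stability functions. So $S\in\mathcal S_n$, $S(0)=1$, and $R\in\mathcal A_{s,2m}\subset\mathcal A_{s,p}$.

For $x=ae^t$ with $0\le t\le L$, we have $-DS=\frac2n\sum_{j=1}^nK(t-\tau_j)$. The sum over all integers $j$ is at least $\vartheta(\ell')$. By (1), the omitted terms total at most $e^{-M}/\sinh(\ell'/2)\le4e^{-M}\vartheta(\ell')$. Therefore
$$-DS\ge\gamma_2:=\frac2n(1-4e^{-M})\,\vartheta(\ell').$$
By (6), (11) and (12), $|Dr-DS|\le C/a$ on the band, where $C$ depends only on $m$. The choice $a=M/\gamma_2$ tends to infinity and gives
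$$xR'(-x)=-Dr(x)\ge(1-o(1))\gamma_2.$$

It remains to compare $\ell'$ with $\ell=L/s$. Our assumptions give $\ell'/\ell\to1$ and
$$\ell'-\ell=\frac{mL}{sn}+\frac{2M}n\to0.$$
Hence $\sinh(\ell'/2)/\sinh(\ell/2)\to1$. The function $\vartheta(u)\sinh(u/2)$ is positive and continuous, with limits $1/2$ at $0$ and $1$ at $\infty$. It follows that $\vartheta(\ell')/\vartheta(\ell)\to1$, and so $\gamma_2=(1+o(1))\frac2L\Phi(L/s)$. Together with part 1, this completes the proof. $\square$

## Analytical Results for Particular Stage Counts

For fixed $s$ and $p$, the optimal sensitivity is of order $\kappa^{-1/(2s-p)}$ as $\kappa\to\infty$. Table I lists several cases.

| Stages $s$ | Order $p$ | Classical member | Optimal order of $\min\lvert zR'(z)\rvert$ |
|---|---|---|---|
| 1 | 1 | Backward Euler | $\kappa^{-1}$ |
| 2 | 3 | Radau3 | $\kappa^{-1}$ |
| 3 | 5 | Radau5 | $\kappa^{-1}$ |
| 2 | 2 | | $\kappa^{-1/2}$ |
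| 3 | 3 | | $\kappa^{-1/3}$ |
| 4 | 5 | | $\kappa^{-1/3}$ |
| 5 | 5 | | $\kappa^{-1/5}$ |
| $\lceil\log\kappa\rceil$ | any fixed order | | $1/\log\kappa$ |

*Table I. Best sensitivity across a band with stiffness ratio $\kappa$. Each rate is attained by L-stable schemes whose coefficients may depend on $\kappa$.*

Every rational stability function tabulated in Ref. 3 belongs to $\mathcal A_{s,2s-1}$, where $s$ is its degree. The order conditions leave no room to improve on the rate $\kappa^{-1}$ in those classes. One additional stage is enough. For example, (10) and (18) with $s=p=3$ and $\alpha=0$ give
$$R(z)=\frac{6+2z+(6+4z+z^2)\,W(z)}{6-4z+z^2+(6-2z)\,W(z)},\qquad W(z)=-\frac1{36\,\big(1-z/(a\kappa^{2/3})\big)}.$$
Setting $W=0$ recovers Radau3. With the displayed $W$, the scheme is still L-stable and of order three, and $|zR'(z)|\ge c\,\kappa^{-1/3}$ on $[-\kappa a,-a]$ for suitable absolute constants $a$ and $c>0$.

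When the stage count grows with the band, $\Phi$ measures the attainable fraction of the ceiling $2/\log\kappa$. With one stage for every one, two or four decades of stiffness, the limiting fractions are
$$\Phi(\log10)\approx0.9935,\qquad\Phi(\log10^2)\approx0.7705,\qquad\Phi(\log10^4)\approx0.1806.$$
Since $\Phi(\ell)\to0$ as $\ell\to\infty$, a stage count proportional to $\log\kappa$ is necessary and sufficient to reach any fixed fraction strictly between $0$ and $1$.

The barrier also covers several time steps. A sequence of $N$ steps of A-stable $s$-stage schemes, with prescribed and possibly unequal step sizes, multiplies $y_0$ by a rational function of $\lambda$ of degree at most $Ns$. By Theorem 1, its minimum sensitivity to $\log|\lambda|$ across the band is at most $\frac2L\Phi\big(L/(Ns)\big)$.

## Discussion

The rate $|z|^{-1}$ of Fronk and Petzold cannot be sustained with a fixed constant across arbitrarily wide bands by any real A-stable scheme. It can be sustained up to a factor $1/\log\kappa$, at any fixed order and with L-stability, and doing so takes a number of stages proportional to $\log\kappa$. With fewer stages, the loss is governed by $2s-p$. Each stage adds two to this number, and each order condition removes one.

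The sensitivity that these schemes preserve belongs to the numerical solution. The exact value is $xe^{-x}$ in magnitude, so a larger numerical sensitivity is paid for by error in the fast modes, and it adds no information to the data. Theorem 1 quantifies this price. If $|R|\le\varepsilon$ on the band, the bound in part 1 of Theorem 2 is multiplied by $\varepsilon$. For fixed $\varepsilon\in(0,1)$, replacing $S$ by $\varepsilon S$ in (19) attains this value asymptotically, with order $2m-1\ge p$ and $|R|\le\varepsilon+o(1)$ on the band.

Our analysis concerns the linear test equation and step sizes that do not depend on the parameters. The constants in part 3 of Theorem 2 have not been optimized, and we have not tested the schemes in training. It remains to be seen whether their stronger gradients help to correct overestimated rates in nonlinear models, and how they compare in cost with the collocation approach of Ref. 4.
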